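# Counterfactual Fairness for Many Groups at the Sample Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Fairness (CF) asks that a person's prediction not depend on the group they belong to. For invertible causal models, Zhou et al. (2024) showed that the best fair predictor averages the groups' Bayes predictors over a person's counterfactuals. These Bayes predictors have to be learned, and with $k$ groups each gets only a fraction of the $n$ samples. We show that almost all of this cost can be avoided. For bounded, symmetric, convex function classes and every invertible mechanism, the minimax excess risk of exactly fair learning is at most $C(1+H(A))$ times that of the hardest single group given all $n$ samples. Here $H(A)\le\log k$ is the entropy of the sensitive attribute. For classes of polynomial metric entropy, the rate does not depend on $k$ at all, even if most groups never appear in the data. The single-group risk is a lower bound in the worst case over mechanisms. We also construct a model in which combining separately trained predictors, fair representations and counterfactual augmentation all have risk $\Omega(n^{-1/2})$, although $O(n^{-2/3})$ is attainable.

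## 1 Introduction

Learned predictors inform decisions about credit, employment and medical care, and the groups they can harm are often numerous. Intersecting a few attributes such as race, gender and age already creates many groups with little data each (Kearns et al., 2018). Counterfactual Fairness (Kusner et al., 2017) protects all of them at once, by requiring that an intervention on group membership leave each person's prediction unchanged.

Early methods obtain CF by predicting from latent variables (Kusner et al., 2017) or from symmetric functions of a person's counterfactuals (Zuo et al., 2023). Zhou et al. (2024) identified the optimal fair predictor in invertible models: evaluate the Bayes predictor at the factual and counterfactual points, and average. This gives their Plug-in Counterfactual Fairness (PCF) algorithm, which they complement with Counterfactual Risk Minimization (CRM), a form of data augmentation. They present the binary case, note that it extends to more groups, and name access to the Bayes predictor as one of two main limitations.

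That limitation grows with the number of groups. The formula appears to require $k$ regressions with about $n/k$ samples each. Pooling the data is no easy remedy, because each group's regression function is simple only in that group's own features. Their average over counterfactuals can be much more complex than any one of them.

We determine, up to a logarithm, how far the worst-case cost can be reduced. Our contributions are as follows.

1. We prove that the optimal fair predictor is nearly as easy to learn as one group's Bayes predictor from all $n$ samples, whatever the invertible mechanism (Theorem 3.2).
2. We give the corresponding lower bound and show that, for nonconvex classes, the convex hull sets the worst-case rate (Proposition 3.3).
3. For classes of uniformly polynomial entropy, we remove the need to know the feature distribution (Corollary 3.4). We also give an explicit convex program with a risk bound that has no factor of $k$ (Proposition 3.5).
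4. We prove that separately trained PCF, CRM and fair representations can all lose a factor $\min(k,\sqrt n)^{1/3}$, however they are tuned (Theorem 5.1).

## 2 Preliminaries

**Notation.** The sensitive attribute is $A\in[k]$, with $p_a=P(A=a)>0$. The latent variable is $U\sim\mu$, the features are $X$, and the target is $Y\in\{-1,1\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The symbol $H$ denotes Shannon entropy in nats, and $N(\mathcal F,s)$ is a covering number at radius $s$. Constants $c,C>0$ are universal, and $C_\gamma$ depends only on $\gamma$. Their values may change between lines.

**Counterfactuals.** We use the model of Zhou et al. (2024). The variables $A$ and $U$ are independent, and $X=F_X(U,A)$, where each $F_X(\cdot,a)$ has a measurable inverse. Thus $(x,a)$ determines $u$, and its counterfactual in group $a'$ is $F_X(u,a')$. Let $P_a$ be the law of $X$ given $A=a$.

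**Counterfactual Fairness.** A predictor $\phi$ is *fair* if it has zero total effect, that is, if $\phi(F_X(U,a),a)$ is almost surely the same for all $a$. Equivalently, $\phi(X,A)=g(U)$ for some function $g$. Define

$$\phi^*(x,a)=\mathbb E[Y\mid X=x,A=a],\qquad \theta_a(u)=\phi^*(F_X(u,a),a),\qquad \bar\theta=\sum_a p_a\theta_a .$$

Since $\mathbb E[Y\mid U]=\bar\theta(U)$, the optimal fair predictor under squared loss is $\bar\theta$. This is the formula of Zhou et al. The risk of a fair predictor $g$ exceeds the optimal fair risk by $\|g-\bar\theta\|^2$.

## 3 Counterfactual Fairness without Learning Each Group

### 3.1 Problem Setup

The learner receives $n$ independent samples $(X_i,A_i,Y_i)$. It knows $p$, $\mu$ and $F_X$, so it can compute each $U_i$. About the target it knows only the following.

**Assumption 3.1.** For each $a$, $\phi^*(\cdot,a)$ belongs to a known class $\mathcal F_a$ of measurable functions with values in $[-1/2,1/2]$. Each $\mathcal F_a$ is convex and symmetric, meaning $\mathcal F_a=-\mathcal F_a$.

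Examples include bounded Hölder, Sobolev, Besov, total variation, kernel and $\ell_1$ balls. The functions of different groups may be unrelated, and $F_X$ need not be continuous.

A *fair learner* outputs a function $\hat g$ of $u$, so it is exactly fair on every training set. Randomization is allowed. We study

$$\mathfrak M_n=\inf_{\hat g}\ \sup_{\phi^*}\ \mathbb E\|\hat g-\bar\theta\|^2 .$$

Our benchmark is the ordinary minimax risk

$$R_n(\mathcal F_a)=\inf_{\hat f}\ \sup_{f\in\mathcal F_a}\ \mathbb E\|\hat f-f\|_{L^2(P_a)}^2 ,$$

where $\hat f$ is given $n$ samples, *all from group $a$*, with regression function $f$. Proofs are in Appendix A.

### 3.2 Optimal Rate and Inherent Limit

**Theorem 3.2.** Under Assumption 3.1, the following hold for every $k$, $p$, $\mu$ and invertible $F_X$.

(a) With no further condition on the classes,

$$\mathfrak M_n\le C\sum_a p_a\log\big(e\min\{n,1/p_a\}\big)\,R_n(\mathcal F_a)\le C\,(1+H(A))\max_a R_n(\mathcal F_a).$$

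(b) Suppose that $\log N(\mathcal F_a,s)\le Bs^{-\gamma}$ in $L^2(P_a)$ for all $a$ and $0<s\le1$, where $B\ge1$ and $\gamma>0$. Then

$$\mathfrak M_n\le C_\gamma\,(B/n)^{2/(2+\gamma)} .$$

The rate in (b) is the classical rate for a single regression function. In comparison, bounding the error of PCF by the average error of its group predictors gives $(Bk/n)^{2/(2+\gamma)}$ for equal groups.

For instance, suppose each group's Bayes predictor lies in a fixed $\beta$-Hölder ball on $[0,1]^d$. Then the optimal fair predictor can be learned at rate $n^{-2\beta/(2\beta+d)}$, although it need not be continuous. This holds even for $k\gg n$ equal groups, where most groups are unobserved and $\phi^*$ cannot be estimated consistently.

The next result shows that the benchmark cannot be improved and that convexity is needed.

**Proposition 3.3.** Let $\mathcal F$ be any class with values in $[-1/2,1/2]$, not necessarily convex. Take $X=U$, uniform $p$, and $\mathcal F_a=\mathcal F$ for all $a$. Then

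$$\mathfrak M_n\ge\max\Big\{R_n(\mathcal F),\ \tfrac12\big(R_n(\operatorname{conv}\mathcal F)-n^2/k\big)\Big\}.$$

Together, these results cover every bounded symmetric class $\mathcal F$. Fix a feature law $P$, and take the supremum of $\mathfrak M_n$ over all $k$ and all invertible models with $P_a=P$ and $\mathcal F_a=\mathcal F$. This supremum lies between $\frac12R_n(\operatorname{conv}\mathcal F)$ and $C\log(en)R_n(\operatorname{conv}\mathcal F)$.

### 3.3 Methods with Less Knowledge or Less Computation

PCF uses $p$ and the counterfactual mechanism, but it does not use $\mu$. Under a uniform entropy bound we can also do without $\mu$.

**Corollary 3.4.** Under Assumption 3.1, suppose that the entropy bound of Theorem 3.2(b) holds in $L^2(Q)$ for every finitely supported $Q$. Suppose also that each $\mathcal F_a$ has a countable subclass that is dense under pointwise convergence. Then one fair learner has excess risk at most $C_\gamma(B/n)^{2/(2+\gamma)}$ for every $\mu$.

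The learners above come from a minimax theorem. The following algorithm is explicit. It estimates a low-dimensional part of each group's function without bias, combines these parts as PCF does, and fits the remainder on pooled data as CRM does. Write

$$K_a=\{f(F_X(\cdot,a)):f\in\mathcal F_a\}\subset L^2(\mu).$$

This set is isometric to $\mathcal F_a\subset L^2(P_a)$.

> **Algorithm 1 (Combine, then pool).**
>
> **Input:** the sample and, for each $a$, orthonormal functions $e_{a,1},\dots,e_{a,D_a}\in L^2(\mu)$. Let $\Pi_a$ be the projection onto their span.
>
> 1. Set $\hat L=\frac1n\sum_iY_i\sum_l e_{A_i,l}(U_i)\,e_{A_i,l}$.
> 2. Find $\hat q$ minimizing $\|\hat L+q\|^2-\frac2n\sum_iY_iq(U_i)$, to within $1/n$, over the convex set $\sum_ap_a(I-\Pi_a)K_a$.
>
> **Output:** $\hat g=\hat L+\hat q$.

**Proposition 3.5.** Let $\operatorname{Rad}_n(K)=\mathbb E\sup_{g\in K}\frac1n\sum_i\sigma_ig(U_i)$, where the $\sigma_i$ are independent uniform signs. Algorithm 1 satisfies

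$$\mathbb E\|\hat g-\bar\theta\|^2\le\frac1n+\sum_ap_a\Big(\frac{D_a}{n}+4\operatorname{Rad}_n\big((I-\Pi_a)K_a\big)\Big).$$

In particular, classes of linear dimension $d$ cost at most $(d+1)/n$ for every $k$.

## 4 Related Works

**Methods for Counterfactual Fairness.** The methods of Kusner et al. (2017), Zuo et al. (2023) and Zhou et al. (2024) are exactly fair when the mechanism is known. Zhou et al. also bound the effect of counterfactual estimation error, but give no rate in $n$. Generali Lince et al. (2026) prove finite-sample rates for a different version of CF, in which downstream noise is resampled. They estimate conditional quantile maps for a given predictor, and their upper bounds grow with the number of groups.

**Minimax Rates for Fair Regression.** The closest comparison theorem we know is that of Fukuchi (2025) for demographic parity over convex classes. Its lower bound is the single-group risk at sample size $n$. Its upper bound contains the weighted average of the groups' risks at their own sample sizes, so a gap opens as $k$ grows. In a linear model with demographic parity, Fukuchi and Sakuma (2023) obtain the rate $dk/n$. Theorem 3.2 closes the analogous gap for CF with a known mechanism, up to a logarithm.

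**Averaging Estimators.** Averaging undersmoothed estimators can recover the full-sample rate in kernel regression (Zhang et al., 2015). Pooling does so for the mean of random functions in a common smoothness class (Cai and Yuan, 2011). Our classes $K_a$ differ between groups and need not admit good linear estimators. Section 5 draws on the suboptimality of linear methods for bounded variation (Donoho and Johnstone, 1998) and on the change-of-expectation method of Derumigny and Schmidt-Hieber (2023).

**Proof Techniques.** The link between local entropy and minimax risk is classical (Birgé, 1983; Yang and Barron, 1999; see Neykov, 2023, for convex sets). Lemma A.1 adapts the selection-bias inequality of Russo and Zou (2016), and Lemma A.2 is chaining with information bounds, as in Asadi et al. (2018). Our partitions are chosen as in entropy-constrained quantization (Chou et al., 1989) and used as in energy-increment proofs of regularity lemmas (Tao, 2006). Corollary 3.4 uses an exchangeability argument in the style of Haussler et al. (1994).

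## 5 Comparison on a Synthetic Model

We compare methods by proving bounds on their worst-case excess risk.

**Methods.** We consider two families. Both may know the classes, $p$, $\mu$ and $F_X$, and may use unlimited computation.

1. A *pooled* learner depends on the sample only through $(U_i,Y_i)_{i\le n}$. This includes prediction from $U$ and from the fair representation of Zuo et al. (2023). It also includes CRM, with or without PCF afterwards, because the augmented data $\{(F_X(U_i,a),a,Y_i)\}_{i,a}$ do not record $A_i$.
2. A *separate* learner outputs $\sum_ap_a\hat\phi(F_X(\cdot,a),a)$, where $\hat\phi(\cdot,a)\in L^2(P_a)$ uses only the targets of group $a$. It may use all pairs $(U_i,A_i)$ and a shared random seed. This includes PCF with empirical risk minimization over $\prod_a\mathcal F_a$, and any groupwise regularization, undersmoothing or debiasing.

Some restriction on training is necessary, because PCF returns any already fair predictor unchanged.

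**Function class.** Let $\mathrm{BV}$ be the class of right-continuous functions $[0,1)\to[-1/2,1/2]$ with total variation at most $1$.

**Theorem 5.1.** For every $n\ge4$ and $k\ge2$, there is an invertible model with uniform $p$, with every $P_a$ uniform on $[0,1)$, and with $\mathcal F_a=\mathrm{BV}$, in which the following hold.

(a) Every pooled learner and every separate learner has worst-case excess risk at least $c\min(k,\sqrt n)^{1/3}n^{-2/3}$.

(b) $\mathfrak M_n\le Cn^{-2/3}$, and Algorithm 1 has excess risk at most $Cn^{-2/3}(\log n)^{1/3}$.

For $k\ge\sqrt n$, both families therefore have risk $\Omega(n^{-1/2})$. They fail for different reasons. A pooled learner discards the information about which group's features explain each target. A separate learner has too few targets per group to locate narrow features of the regression function.

## 6 Conclusion and Discussion

**Conclusion.** The optimal fair predictor is an average of $k$ Bayes predictors, but it can be learned without learning any of them. For convex classes, its worst-case cost is essentially that of one regression on the whole sample. Reaching this cost can require a learner that both keeps the group labels and fits the groups jointly.

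**Other targets and losses.** The upper bounds extend to $Y\in[-1,1]$ by unbiased random rounding to $\pm1$. For binary targets they also extend to cross-entropy. After clipping $\hat g$ to $[-1/2,1/2]$, inequality (1) below bounds the excess cross-entropy by $\frac43\|\hat g-\bar\theta\|^2$.

**Limitations.** We assume that the mechanism and the group probabilities are known. We do not know whether the logarithm in Theorem 3.2(a) is necessary. We also do not give an efficient learner attaining that theorem for every class.

## A Proofs

For laws on $\{-1,1\}$ with means $x$ and $y$, where $|y|\le1/2$,

$$\mathrm{KL}\le\chi^2=\frac{(x-y)^2}{1-y^2}\le\tfrac43(x-y)^2. \tag{1}$$

By Pinsker's inequality, any test between two laws with $\mathrm{KL}\le4/3$ has average error probability at least $(1-\sqrt{2/3})/2>0.09$. We call this the *testing bound*.

### A.1 Proof of Theorem 3.2

We reduce to a Bayesian problem and reveal the posterior error in stages. Little information has been revealed at an early stage, so the conditional errors of the groups are small on average. At a late stage these errors may be large, but the unrevealed error correlates only weakly with anything of low entropy. The two effects cancel at every stage.

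**Step 1: reduction to a finite prior.** We use the minimax theorem of Fan (1953). Consider a real function on the product of a compact convex Hausdorff space and a convex set. If it is convex and lower semicontinuous in the first argument and concave in the second, then $\min\sup=\sup\min$.

Let $\mathbb P_0$ be the law of the sample when $\theta=0$. Estimators with values in $[-1/2,1/2]$ form a weakly compact convex subset of $L^2(\mathbb P_0\otimes\mu)$. Every sample law has bounded density with respect to $\mathbb P_0$. Hence the risk is convex and norm-continuous in the estimator, and so weakly lower semicontinuous. It is affine in the prior. It therefore suffices to bound the Bayes risk of every finitely supported prior on $\prod_aK_a$.

Draw $\theta$ from such a prior and then draw the sample. Let $\theta'$ be a conditionally independent draw from the posterior. For a random function $g$, write $\|g\|_*=(\mathbb E\|g\|^2)^{1/2}$. Set

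$$\Delta=\frac{\theta-\theta'}2,\qquad \delta=\sum_ap_a\Delta_a,\qquad \rho=\|\delta\|_* .$$

Then $\Delta_a\in K_a$, $\mathbb E\Delta=0$, and the Bayes risk is $2\rho^2$. The variable $\Delta$ has finite range. A *summary* is any function of $\Delta$, which we identify with a partition of that range.

**Step 2: a summary of low entropy reveals little.** For vectors of functions, write $\langle w,\theta\rangle_p=\sum_ap_a\langle w_a,\theta_a\rangle$, with associated norm $\|\cdot\|_p$. For fixed $w$ with all $|w_a|\le1$, let $S(w)=\sum_iY_iw_{A_i}(U_i)$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb E_\theta\, e^{S(w)}\le\exp\big(n\langle w,\theta\rangle_p+n\|w\|_p^2\big). \tag{2}$$

**Lemma A.1.** For every summary $V$,
$$\sum_ap_a\big\|\mathbb E[\Delta_a\mid V]\big\|_*^2\le 4H(V)/n .$$

*Proof.* Let $m_v=\mathbb E[\Delta\mid V=v]$ and $w_v=m_v/2$. Define

$$L_v=S(w_v)-n\langle w_v,\theta'\rangle_p-n\|w_v\|_p^2,\qquad L'_v=-S(w_v)+n\langle w_v,\theta\rangle_p-n\|w_v\|_p^2 .$$

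The sample has the same joint law with $\theta'$ as with $\theta$. So (2) gives $\mathbb Ee^{L_v}\le1$ and $\mathbb Ee^{L'_v}\le1$ for each fixed $v$. With $\pi(v)=P(V=v)$,

$$\mathbb E\big[\pi(V)e^{L_V}\big]\le\sum_v\pi(v)\,\mathbb Ee^{L_v}\le1 .$$

Jensen's inequality gives $\mathbb EL_V\le H(V)$, and likewise $\mathbb EL'_V\le H(V)$. Adding the two,

$$2H(V)\ge n\,\mathbb E\big[\langle m_V,\Delta\rangle_p-\tfrac12\|m_V\|_p^2\big]=\tfrac n2\,\mathbb E\|m_V\|_p^2 .\qquad\square$$

Call a random function $d$ *$t$-flat* if

$$\big\|\mathbb E[d\mid W]\big\|_*^2\le H(W)/t \tag{3}$$

for every summary $W$. By Lemma A.1, $\Delta_a$ is $(np_a/4)$-flat. By Lemma A.1 and Jensen's inequality, $\delta$ is $(n/4)$-flat.

**Step 3: chaining against a flat function.** Let $M_a(s)$ be the supremum, over centers $z\in K_a$, of the size of a subset of $\{g\in K_a:\|g-z\|\le s\}$ whose pairwise distances exceed $s/2$. Put $h_a(s)=1+\log M_a(s)$. Shrinking such a subset towards its center shows that $h_a$ is nonincreasing.

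**Lemma A.2.** Let $g\in K_a$ and $d$ be functions of $\Delta$, and suppose (3) holds for every function $W$ of $g$. Then for every $\eta>0$,

$$\mathbb E\langle g,d\rangle\le2\eta\|d\|_*+\frac7{\sqrt t}\sum_{\substack{s\in\{2\eta,4\eta,\dots\}\\ s<2\|g\|_*}}s\sqrt{h_a(s)} .$$

*Proof.* We may assume the right side is finite. Let $I\ge0$ be the least integer with $r:=2^I\eta\ge\|g\|_*$, and put $s_l=2^{-l}r$. The sum in the statement runs over $s_0,\dots,s_{I-1}$.

Let $\zeta=\max\{1,\lceil\|g\|/r\rceil\}$. Then $\mathbb E\zeta^2\le4$. Also $H(\zeta)\le2\log2<2$, because the geometric law maximizes entropy among positive integer variables of mean at most $2$. The function $g/\zeta$ lies in $K_a$ and has norm at most $r$.

Start from $g_0=0$. Given $g_l\in K_a$ with $\|g/\zeta-g_l\|\le s_l$, fix a maximal $(s_l/2)$-separated subset of the ball of radius $s_l$ about $g_l$ in $K_a$. This subset depends only on $l$ and $g_l$. Let $g_{l+1}$ be its closest point to $g/\zeta$. Then $\|g/\zeta-g_{l+1}\|\le s_{l+1}$ and $\|g_{l+1}-g_l\|\le s_l$.

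The variable $W_l=(\zeta,g_1,\dots,g_{l+1})$ is a function of $g$, and $H(W_l)\le3\sum_{i\le l}h_a(s_i)$. Conditioning on $W_l$ and using (3),

$$\mathbb E\langle\zeta(g_{l+1}-g_l),d\rangle\le2s_l\sqrt{H(W_l)/t}\le\frac{2\sqrt3\,s_l}{\sqrt t}\sum_{i\le l}\sqrt{h_a(s_i)} .$$

Sum over $l<I$, using $\sum_{l\ge i}s_l\le2s_i$ and $4\sqrt3<7$. The remainder satisfies $\|g-\zeta g_I\|_*\le2\eta$, so it contributes at most $2\eta\|d\|_*$. $\square$

**Step 4: revealing the error in stages.** Put $t_j=4^{j-1}n$, and let $V_0$ be constant. For $j\ge1$, let $V_j$ minimize

$$\big\|\delta-\mathbb E[\delta\mid V]\big\|_*^2+H(V)/t_j$$

over the finitely many summaries $V$ that refine $V_{j-1}$. Define

$$\delta_j=\mathbb E[\delta\mid V_j],\quad d_j=\delta_j-\delta_{j-1},\quad \tau_j=\|d_j\|_*,\quad m_{a,j}=\mathbb E[\Delta_a\mid V_j],\quad r_{a,j}=\|m_{a,j}\|_* .$$

Note that $\delta_0=0$, and that $m_{a,j}\in K_a$ by convexity. We need three facts.

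*(i) The residual $\delta-\delta_j$ is $t_j$-flat.* For $j=0$ this was shown in Step 2. For $j\ge1$, compare $V_j$ with $(V_j,W)$. Jensen's inequality, the Pythagorean identity and minimality give

$$\big\|\mathbb E[\delta-\delta_j\mid W]\big\|_*^2\le\big\|\mathbb E[\delta\mid V_j,W]-\delta_j\big\|_*^2\le\frac{H(V_j,W)-H(V_j)}{t_j}\le\frac{H(W)}{t_j}.$$

Taking $W=\Delta$ shows that $\delta_j\to\delta$. The martingale increments $d_j$ are orthogonal, so $\sum_{j\ge1}\tau_j^2=\rho^2$.

*(ii) Lemma A.2 applies to $(g,d)=(m_{a,j},d_j)$ with $t=t_{j-1}$.* Any function $W$ of $m_{a,j}$ is a function of $V_j$. Hence $\mathbb E[d_j\mid W]=\mathbb E[\delta-\delta_{j-1}\mid W]$, and (i) applies.

*(iii) The conditional errors are small on average.* Comparing $V_j$ with $V_{j-1}$ gives $H(V_j)-H(V_{j-1})\le t_j\tau_j^2$. By Lemma A.1,

$$\sum_ap_ar_{a,j}^2\le\sum_{i=1}^j4^i\tau_i^2\le4^j\rho^2 . \tag{4}$$

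Put $b_a^2=\sum_{j\ge1}4^{-j}r_{a,j}^2$. Summing the first inequality of (4) with weights $4^{-j}$ gives

$$\sum_ap_ab_a^2\le\tfrac43\rho^2 . \tag{5}$$

**Step 5: proof of (a).** Write $R_a=R_n(\mathcal F_a)$. Let $J_a$ be the least positive integer with $4^{J_a}\ge\min\{n,1/p_a\}$. We claim that for each $a$ there is $\varepsilon_a\ge0$ with $\varepsilon_a^2\le CR_a$ and

$$\mathbb E\langle\Delta_a,\delta\rangle\le C\varepsilon_a\sqrt{J_a}\,(\rho+b_a+\varepsilon_a). \tag{6}$$

Let $\kappa_a=\sup_{g\in K_a}\|g\|$, and take $g\in K_a$ of norm $\frac12\min\{\kappa_a,n^{-1/2}\}$. Inequality (1) and the testing bound for $\pm g$ give $R_a\ge c\min\{\kappa_a^2,1/n\}$. If $\kappa_a\le n^{-1/2}$, the claim holds with $\varepsilon_a=\kappa_a$ by Cauchy–Schwarz. So assume $\kappa_a>n^{-1/2}$, which gives $R_a\ge c/n$.

Let $s^2=\max\{40R_a,1/n\}$. Then $\log M_a(s)\le4ns^2$. To see this, suppose a finite local packing has log-size above $4ns^2$. By (1), each of its $n$-sample laws has divergence at most $\frac43ns^2$ from the law at the center. Fano's inequality then gives

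$$R_a\ge\frac{s^2}{16}\Big(1-\frac{\frac43ns^2+\log2}{4ns^2}\Big)>\frac{s^2}{40},$$

a contradiction. Set $\varepsilon_a=\sqrt5\,s$. Then $1/n\le\varepsilon_a^2\le CR_a$, and $h_a\le n\varepsilon_a^2$ at all scales above $\varepsilon_a$. With $\eta=\varepsilon_a$, Lemma A.2 becomes

$$\mathbb E\langle g,d\rangle\le2\varepsilon_a\|d\|_*+28\,\varepsilon_a\|g\|_*\sqrt{n/t}. \tag{7}$$

Taking $g=d=\Delta_a$ and $t=np_a/4$ gives $\|\Delta_a\|_*\le58\varepsilon_a/\sqrt{p_a}$. We also have $\|\Delta_a\|_*\le\frac12\le\varepsilon_a\sqrt n$. Therefore $\|\Delta_a\|_*\le58\cdot2^{J_a}\varepsilon_a$.

Now decompose $\delta$ at stage $J=J_a$, and apply (7) to each term using (i) and (ii):

$$\begin{aligned}
\mathbb E\langle\Delta_a,\delta\rangle&=\sum_{j=1}^J\mathbb E\langle m_{a,j},d_j\rangle+\mathbb E\langle\Delta_a,\delta-\delta_J\rangle\\
&\le\varepsilon_a\sum_{j=1}^J\big(2\tau_j+112\cdot2^{-j}r_{a,j}\big)+2\varepsilon_a\rho+56\,\varepsilon_a2^{-J}\|\Delta_a\|_* .
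\end{aligned}$$

Cauchy–Schwarz in $j$ proves (6).

Finally, let $Q^2=\sum_ap_aJ_a\varepsilon_a^2$. By (5), (6) and Cauchy–Schwarz in $a$,

$$\rho^2=\sum_ap_a\mathbb E\langle\Delta_a,\delta\rangle\le CQ(\rho+Q).$$

Hence $\rho^2\le CQ^2$. Since $J_a\le\log(e\min\{n,1/p_a\})$, part (a) follows.

**Step 6: proof of (b).** Let $\varepsilon=(B/n)^{1/(2+\gamma)}$ and $\alpha=\min\{\gamma,1\}/2$. For $s\le1$,

$$h_a(s)\le1+\log N(K_a,s/4)\le C_\gamma\,n\varepsilon^2(\varepsilon/s)^\gamma .$$

Apply Lemma A.2 to $(m_{a,j},d_j)$ with $\eta_j=2^{-j/\gamma}\varepsilon$. All scales in its sum satisfy $\eta_j<s<2r_{a,j}\le1$, so

$$\mathbb E\langle m_{a,j},d_j\rangle\le2\eta_j\rho+C_\gamma2^{-j}\varepsilon^2\sum_s(s/\varepsilon)^{1-\gamma/2}.$$

A term with $s\le\varepsilon$ is at most $2^{j/2}s/\varepsilon$, and these terms sum to at most $2^{1+j/2}$. A term with $s>\varepsilon$ is at most $(s/\varepsilon)^{1-\alpha}$, and these terms sum to at most $C(r_{a,j}/\varepsilon)^{1-\alpha}$.

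By (4) and Jensen's inequality, $\sum_ap_ar_{a,j}^{1-\alpha}\le(2^j\rho)^{1-\alpha}$. Since $\tau_j^2=\mathbb E\langle\delta_j,d_j\rangle=\sum_ap_a\mathbb E\langle m_{a,j},d_j\rangle$, we obtain

$$\tau_j^2\le C_\gamma\big(2^{-j/\gamma}\varepsilon\rho+2^{-j/2}\varepsilon^2+2^{-\alpha j}\varepsilon^{1+\alpha}\rho^{1-\alpha}\big).$$

Sum over $j\ge1$, and use $\varepsilon^{1+\alpha}\rho^{1-\alpha}\le\varepsilon\rho+\varepsilon^2$. This gives $\rho^2\le C_\gamma(\varepsilon\rho+\varepsilon^2)$, so $\rho\le C_\gamma\varepsilon$. $\blacksquare$

### A.2 Proof of Proposition 3.3

Take a fair learner with worst-case risk $r$. Clipping it to $[-1/2,1/2]$ does not increase this risk. Given an ordinary regression sample from $f$, attach independent uniform group labels and run the learner. This simulates the model with $\theta_a=f$ for all $a$, so $R_n(\mathcal F)\le r$.

Now let $f=\sum_l\lambda_lf_l$ be a finite convex combination of members of $\mathcal F$. Draw the $\theta_a$ independently, equal to $f_l$ with probability $\lambda_l$. Then $\mathbb E\|\bar\theta-f\|^2\le1/(4k)$, so in this random model $\mathbb E\|\hat g-f\|^2\le2r+1/(2k)$.

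Conditionally on the $A_i$ being distinct, the sample has the same law as the simulated sample from $f$. A repeated group has probability at most $n(n-1)/(2k)$, and the loss is at most $1$. Hence $R_n(\operatorname{conv}\mathcal F)\le2r+n^2/k$. $\blacksquare$

### A.3 Proof of Corollary 3.4

Fix $\mathbf u=(u_1,\dots,u_{n+1})$, and give the indices the uniform measure. Consider the experiment that draws $(A_i,Y_i)$ given $U_i=u_i$ and reveals it only if an independent fair coin $\xi_i\in\{0,1\}$ equals $1$. The statistic $S(w)=\sum_i\xi_iY_iw_{A_i}(i)$ satisfies (2) with $n$ replaced by $(n+1)/2$.

Steps 1–4 and 6 use the sampling scheme only through (2) and the bounded densities in Step 1. They therefore give an estimator $\hat g_{\mathbf u}$ with

$$\sup_\theta\ \mathbb E\,\frac1{n+1}\sum_i\big(\hat g_{\mathbf u}(i)-\bar\theta(u_i)\big)^2\le C_\gamma(B/n)^{2/(2+\gamma)} .$$

An estimator in this finite experiment is a point of a finite-dimensional cube. Enumerate the rational points, and select the first whose worst-case risk is below twice the bound. The countable dense subclasses make this choice measurable in $\mathbf u$.

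To predict at $u$, insert it at a uniformly random position $I$ among the training values. Set $\xi_I=0$, toss the other coins, and output $\hat g_{\mathbf u}(I)$. For each training set and seed this is a function of $u$ alone, so it is fair. For a fresh $U\sim\mu$, the entries of $\mathbf u$ are i.i.d. and independent of $I$. The excess risk is thus the expected squared error at a uniform index $I$, conditioned on $\xi_I=0$. This event has probability $1/2$, so conditioning at most doubles the bound. $\blacksquare$

### A.4 Proof of Proposition 3.5

The function $\hat L$ is an average of independent terms with mean $L=\sum_ap_a\Pi_a\theta_a$. Each term has expected squared norm $\sum_ap_aD_a$. Hence $\mathbb E\|\hat L-L\|^2\le\sum_ap_aD_a/n$.

Let $\nu(q)=\frac1n\sum_iY_iq(U_i)-\langle q,\bar\theta\rangle$. Up to terms free of $q$, the objective equals $\|\hat L+q-\bar\theta\|^2-2\nu(q)$. Comparing $\hat q$ with the feasible point $q^*=\bar\theta-L$ gives

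$$\|\hat g-\bar\theta\|^2\le\|\hat L-L\|^2+2\nu(\hat q)-2\nu(q^*)+1/n .$$

We have $\mathbb E\nu(q^*)=0$. Symmetrization bounds $\mathbb E\sup_q\nu(q)$ by twice the Rademacher complexity of the feasible set, because the $\sigma_iY_i$ are independent uniform signs given the sample. Rademacher complexity is additive over Minkowski sums, which completes the proof. $\blacksquare$

### A.5 Proof of Theorem 5.1

**The model.** Let $m=2^v\ge2$ be the largest power of two that is at most $\min(k,\sqrt n)$. Let $D=2^t\ge1$ be the least power of two with $m^2D^3\ge n$. Then

$$n\le m^2D^3\le8n .$$

Since $mD/n\ge m^{1/3}n^{-2/3}$, it suffices in (a) to prove a lower bound $cmD/n$.

Split the groups into $m$ blocks whose sizes differ by at most one. Let $\ell(a)\in[m]$ be the block of group $a$. Block $\ell$ has probability $w_\ell\in[1/(2m),2/m]$.

Let $U$ be uniform on $[0,1)$, and write $u_1,u_2,\dots$ for the binary digits of $u$. Define $F_X(u,a)$ by swapping digits $t+1$ and $t+v+1+\ell(a)$. This permutes dyadic intervals, so it is invertible and preserves the uniform law.

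**Pooled learners.** Let $I_1,\dots,I_D$ be the intervals determined by the first $t$ digits. For $\sigma\in\{\pm1\}^{m\times D}$, set

$$\phi^*(x,a)=\frac{\sigma_{\ell(a),b}}{4D}(-1)^{x_{t+1}}\qquad(x\in I_b).$$

This function has $2D$ pieces with values $\pm1/(4D)$, so it lies in $\mathrm{BV}$. The fair target is

$$\bar\theta=\sum_{\ell,b}\sigma_{\ell,b}\psi_{\ell,b},\qquad \psi_{\ell,b}(u)=\frac{w_\ell}{4D}\mathbf 1_{I_b}(u)(-1)^{u_{t+v+1+\ell}} .$$

The $mD$ functions $\psi_{\ell,b}$ are orthogonal, and $\|\psi_{\ell,b}\|^2=w_\ell^2/(16D^3)\in[1/(512n),1/(4n)]$.

The law of $(U_i,Y_i)_{i\le n}$ depends only on $\bar\theta$. By (1), flipping one sign changes this law by divergence at most $4/3$. Draw $\sigma$ uniformly. By the testing bound, the sign of $\langle\hat g,\psi_{\ell,b}\rangle$ differs from $\sigma_{\ell,b}$ with probability at least $0.09$. Each such error contributes at least $\|\psi_{\ell,b}\|^2$ to the loss. The risk is therefore at least $0.09\,mD/(512n)$.

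**Separate learners.** Digits $1,\dots,t$ and $t+2,\dots,t+v+1$ divide $[0,1)$ into $M=mD$ cells of equal mass. Each cell is a union of two intervals and is preserved by every $F_X(\cdot,a)$. Put $\beta=1/(4D)$. If $S$ is a union of at most $D$ cells, then $\beta\mathbf 1_S\in\mathrm{BV}$. Let model $S$ give this function to every group, so that $\bar\theta=\beta\mathbf 1_S$.

Let $r<\infty$ be the learner's worst-case risk. Choose $D-1$ cells uniformly to form $S$. Choose a further cell $z$ uniformly, and put $S'=S\cup z$. Write $\mathbb E$ and $\mathbb E'$ for expectations under models $S$ and $S'$, including these random choices. Let $T$ be the mean of $\hat g$ on $z$.

Given $S$, the cell $z$ is uniform over at least $M/2$ cells. Given $S'$, it is uniform over $D$ cells. Jensen's inequality on each cell gives

$$\mathbb ET^2\le2r,\qquad \mathbb E'(T-\beta)^2\le mr . \tag{8}$$

Let $Z$ consist of $S$, $z$, the seed and all pairs $(U_i,A_i)$. Its law is the same in both models. Write $T=\sum_aT_a$, where $T_a$ is the contribution of $p_a\hat\phi(\cdot,a)$. Given $Z$, the $T_a$ are independent, since they use disjoint sets of targets.

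Let $N_a\sim\operatorname{Bin}(n,1/(kM))$ count the samples of group $a$ in $z$. Given $Z$, the $\chi^2$-divergence of that group's targets under $S'$ from their law under $S$ is $\chi_a^2=(1+\beta^2)^{N_a}-1$. As $n\beta^2/(kM)\le n/(16m^2D^3)\le1/16$,

$$\sum_a\mathbb E\chi_a^2=k\Big[\Big(1+\frac{\beta^2}{kM}\Big)^n-1\Big]\le\frac{2n\beta^2}M .$$

By Cauchy–Schwarz, the two conditional means of $T_a$ differ by at most $(\chi_a^2\operatorname{Var}(T_a\mid Z))^{1/2}$, with the variance taken under model $S$. Sum over $a$, apply Cauchy–Schwarz again, and use independence and (8):

$$|\mathbb E'T-\mathbb ET|\le\Big(\sum_a\mathbb E\chi_a^2\Big)^{1/2}\big(\mathbb E\operatorname{Var}(T\mid Z)\big)^{1/2}\le2\beta\sqrt{nr/M}.$$

Combining this with (8),

$$\beta\le\sqrt{mr}+\sqrt{2r}+2\beta\sqrt{nr/M}.$$

If $r\ge M/(16n)$, we are done. Otherwise $\beta/2\le2\sqrt{mr}$, so $r\ge1/(256mD^2)\ge mD/(2048n)$. This proves (a).

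**Upper bounds.** Monotone functions with values in $[0,1]$ have $\log N(\cdot,s)\le C/s$ in every $L^2(Q)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By the Jordan decomposition, the same holds for $\mathrm{BV}$. Theorem 3.2(b) with $\gamma=1$ gives $\mathfrak M_n\le Cn^{-2/3}$.

For Algorithm 1, work in group $a$'s feature $x=F_X(u,a)$. Let $\Pi_a$ project onto histograms with $D'=\lceil(n\log n)^{1/3}\rceil$ equal bins. Every $f\in\mathrm{BV}$ is a constant plus a signed mixture, of total mass at most $1$, of steps $\mathbf 1_{[y,1)}$. If $y$ lies in bin $J$, then

$$(I-\Pi_a)\mathbf 1_{[y,1)}=\mathbf 1_{J\cap[y,1)}-\lambda\mathbf 1_J\qquad\text{for some }\lambda\in[0,1].$$

The Rademacher supremum is thus at most twice the largest absolute sum of signs over a final segment of a bin, divided by $n$. Given the features, there are at most $n$ nonempty such sums. Each has at most $N_{\max}$ terms, where $N_{\max}$ is the largest bin count. The binomial moment generating function gives $\mathbb EN_{\max}\le2n/D'+\log D'\le Cn/D'$. The maximal inequality for sub-Gaussian variables now yields

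$$\operatorname{Rad}_n\big((I-\Pi_a)K_a\big)\le\frac2n\sqrt{2\,\mathbb EN_{\max}\log(2n)}\le C\sqrt{\frac{\log n}{nD'}} .$$

Proposition 3.5 then gives excess risk at most $Cn^{-2/3}(\log n)^{1/3}$. $\blacksquare$
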